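\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Fair Center in Sliding Windows, One Color at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fair center problem, a set of colored points must be covered by balls of the smallest possible radius, with a budget on the number of centers of each color. The main result of Ceccarello, Pietracaprina, Pucci and Vison\`a (2025) turns any sequential $\alpha$-approximation for this problem into an $(\alpha+\epsilon)$-approximation over sliding windows, with space and time governed by the doubling dimension of the window rather than by its length. We give a short, self-contained proof of this result through a simpler algorithm. Each color is summarized separately, by one list for each guess of the radius. The analysis consists of two elementary lemmas about a single list and uses no matroid arguments. We obtain all the bounds of the original statement, and the factor $k^2$ in the space bound becomes $\ell k$, for $\ell\le k$ colors and $k$ centers. The proof also closes a gap in the original space analysis.
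\end{abstract}

\section{Introduction}

A common way to summarize a large dataset is to pick $k$ of its points so that every other point is close to one of them. Minimizing the largest such distance is the $k$-center problem. When the data describe people, one may also want to prevent any one group from dominating the summary. The \emph{fair center} problem models this by giving each point a color and allowing at most $k_i$ centers of color $i$.

In the sliding window model, the data form a stream and only the latest $n$ points matter. The difficulty is that a stored point may leave the window before the points it stands for. Ceccarello, Pietracaprina, Pucci and Vison\`a~\cite{CPPV} showed how to solve fair center in this model with nearly the accuracy of a sequential algorithm. This paper gives a simpler proof of their result.

\subsection{Related work}

Fair center is a special case of matroid center, for which \cite{CLLW} gives a sequential $3$-approximation. It was studied as a summarization primitive in \cite{KAM}, and \cite{JNN} attains ratio $3$ in time $O(km)$ on $m$ points. For insertion-only streams, \cite{CKR} keeps one point of each color near each pivot, and \cite{GLJC} builds a separate net for each color. Our treatment of the colors follows these two ideas.

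For unconstrained $k$-center in sliding windows, \cite{CSS} obtains a $(6+\epsilon)$-approximation by keeping well separated \emph{attractors}, each with the newest point it has attracted. In \cite{PPP} this scheme is run at two scales, a coarse one that tests a guess of the radius and a fine one that yields a coreset. The fair center algorithm of \cite{CPPV} extends \cite{PPP} by attaching an independent set of a partition matroid to each fine attractor. Partition and transversal matroids in sliding windows are also treated in the earlier thesis~\cite{Cap}.

Two papers on uncolored points are close to ours in technique. The sketch of \cite{BMZ} keeps small balls with their newest points, together with a timestamp that records how long a guess is known to be too small. Its size depends on the dimension of the ambient space, and its update time is cubic in its size. The recent paper \cite{GHM} uses such a timestamp with greedy scans from the newest point to the oldest, both over stored centers and over blocks of the stream. It obtains ratio $4+\epsilon$ in space independent of $n$, and ratio $2+\epsilon$ in space proportional to $\sqrt n$.

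We borrow the attractors from \cite{CSS}, the timestamp from \cite{BMZ}, and the reverse scans from \cite{GHM}. Spreading a backward pass over later arrivals is familiar from real-time queues and window aggregation \cite{HM,THS}. What is new here is the way these devices are combined, and the short analysis that results.

\subsection{Our contribution}

Let $\ell$ be the number of colors, $k=\sum_i k_i\ge\ell$ the number of centers, $\Delta$ the aspect ratio of the stream, and $D_{W_t}$ the doubling dimension of the window $W_t$ at time $t$. Let $\A$ be a sequential $\alpha$-approximation for fair center, with running time $T_\A$. For $\epsilon\in(0,1)$ and $\beta>0$, put $c=26(1+\beta)(1+\alpha)$ and $G=1+\log\Delta/\log(1+\beta)$. We give an algorithm for general metrics that does not know $D_{W_t}$ and, at every time $t$:
\begin{itemize}
\item returns an $(\alpha+\epsilon)$-approximate solution for $W_t$ (Theorem~\ref{thm:approx});
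\item stores $O(\ell kG(c/\epsilon)^{D_{W_t}})$ points (Theorem~\ref{thm:space});
\item has worst-case update time $O(k^2G(c/\epsilon)^{D_{W_t}})$, and answers a query in time $O(\ell G)$ plus one run of $\A$ on $O(\ell k(c/\epsilon)^{D_{W_t}})$ points (Theorem~\ref{thm:time}).
\end{itemize}
These are the guarantees of \cite[Theorems 1--3]{CPPV}, which have $k^2$ in place of $\ell k$ and of $\ell$, and the larger constant $c=32(1+\beta)(1+2\alpha)$.

The proof in \cite{CPPV} follows four interacting sets for each guess. It shows that the stored points form maximal independent sets, and then builds by induction an injection of any feasible solution into the coreset. It also imports a lemma on matroid coresets from \cite{CPPS} and two counting facts from \cite{PPP}.

Two observations remove all of this. First, the budgets are only upper bounds, so moving each center to a nearby point of its own color preserves feasibility even if several centers land on the same point. No injection is needed, and the colors never have to interact. Second, the list that serves as a coreset can also test its own guess, so no separate validation structure is needed. Our proofs of the three theorems use no outside result.

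One of our update rules serves only to make the bounds depend on the dimension of the \emph{current} window. The bounds of \cite{CPPV} are stated in this form, but the algorithm given there can exceed them (Remark~\ref{rem:gap}).

\paragraph{Organization of the paper.} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the algorithm (Subsection~\ref{sec:alg}) and the proofs (Subsection~\ref{sec:analysis}). Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem definition.}
Points come from a metric space with distance $d$, and each has a color in $\{1,\dots,\ell\}$. We write $d(x,C)=\min_{y\in C}d(x,y)$, with $d(x,\emptyset)=\infty$. Fix positive integers $k_1,\dots,k_\ell$ with sum $k$. A \emph{solution} for a finite set $W$ is a subset $C\subseteq W$ with at most $k_i$ points of color $i$ for every $i$. Its \emph{radius} is $\max_{x\in W}d(x,C)$, and $\OPT_W$ is the least radius of a solution.

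\paragraph{Doubling metric spaces.}
A \emph{ball of $W$} of radius $r$ is a set $\{y\in W:d(x,y)\le r\}$ with $x\in W$. The \emph{doubling dimension} $D_W$ is the least $D$ such that every ball of $W$ can be covered by at most $2^D$ balls of $W$ of half its radius.

\paragraph{Sliding windows model.}
One point $p_t$ arrives at each time $t=1,2,\dots$. Different arrivals count as different points, even if they are at distance zero. For a window length $n\ge2$, the window is $W_t=\{p_s:\max(0,t-n)<s\le t\}$, so $p_s$ \emph{expires} at time $s+n$. Let $\dmin$ and $\dmax$ be the smallest positive distance and the largest distance in the stream, and let $\Delta=\dmax/\dmin$. As in the theorems of \cite{CPPV}, the algorithm knows $\dmin$ and $\dmax$, and evaluating a distance takes constant time.

\section{Fair center for sliding windows}\label{sec:main}

Fix $\epsilon\in(0,1)$, $\beta>0$, and the sequential algorithm $\A$ with ratio $\alpha\ge1$. The precision parameter and the set of guesses for the radius are
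\[
\delta=\frac{\epsilon}{(1+\beta)(1+\alpha)}<\frac12,
\qquad
\Gamma=\bigl\{(1+\beta)^j:\lfloor\log_{1+\beta}\dmin\rfloor\le j\le\lceil\log_{1+\beta}\dmax\rceil\bigr\}.
\]
Note that $|\Gamma|=O(G)$ and $26/\delta=c/\epsilon$.

\subsection{Algorithm}\label{sec:alg}

Divide the stream into \emph{blocks} of $h=\lfloor n/2\rfloor$ consecutive points. While one block arrives, we walk backwards through the previous one: at time $t=jh+s$, with $j\ge1$ and $1\le s\le h$, we say that $p_{jh+1-s}$ is \emph{revisited}. Since $2h\le n\le2h+1$:
\begin{itemize}
\item[(B1)] a window meets at most three blocks;
\item[(B2)] all points of a block are revisited strictly before any of them expires.
\end{itemize}

For every color $i$ and guess $\gamma\in\Gamma$, the algorithm keeps a list $R_{i,\gamma}$ of points of color $i$, ordered by arrival, and a timestamp $\tau_{i,\gamma}$. Initially the list is empty and the timestamp is $-\infty$. Each entry $q$ of a list carries its arrival time and a point $a(q)$, its \emph{attractor}. The lists do not interact. When discussing one of them, we write $R$ and $\tau$, and set
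\[
\rho=\delta\gamma/3 .
\]

\paragraph{Update procedure.}
At time $t$, Algorithm~\ref{alg:update} is run on every list. Apart from expiry, it deletes points by three rules. In the \emph{backward rule}, the revisited point replaces the older points of its block that are near it. In the \emph{forward rule}, the new point replaces a point of its block whose attractor is near it, and inherits that attractor. Finally, a greedy \emph{scan} cuts the list as soon as it finds $k+1$ points that are far apart.

\begin{algorithm}[ht]
\caption{\textsc{Update}$(p_t)$, for color $i$ and guess $\gamma$}\label{alg:update}
delete $p_{t-n}$ from $R$, if present\;
\If(\tcp*[f]{backward rule}){the point $q$ revisited at time $t$ is in $R$}{
  delete from $R$ every $x$ in the block of $q$ that is older than $q$ and has $d(x,q)\le\rho$\;\label{ln:back}
}
\lIf{$p_t$ does not have color $i$}{\Return}
$a(p_t)\gets p_t$\;
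\If(\tcp*[f]{forward rule}){some $x\in R$ in the block of $p_t$ has $d(p_t,a(x))\le\rho$}{
  take one such $x$, set $a(p_t)\gets a(x)$, and delete $x$ from $R$\;\label{ln:forward}
}
add $p_t$ to $R$\;
$C\gets\emptyset$\;
\ForEach(\tcp*[f]{scan}){$p_s\in R$, from newest to oldest}{
  \lIf{$d(p_s,C)>2\gamma$}{add $p_s$ to $C$}
  \If{$|C|=k+1$}{
    set $\tau\gets s$, delete $p_s$ and all older points from $R$, and \Return\;\label{ln:cut}
  }
}
\end{algorithm}

A new point either takes over the attractor of a point that it deletes, or becomes its own attractor at distance more than $\rho$ from those in use in its block. Hence:
\begin{itemize}
\item[(A)] each $x\in R$ is in the same block as $a(x)$ and has $d(x,a(x))\le\rho$, and distinct points $x,y\in R$ of the same block have $d(a(x),a(y))>\rho$.
\end{itemize}

\paragraph{Query procedure.}
Call $\gamma$ \emph{valid} for color $i$ at time $t$ if $\tau_{i,\gamma}\le t-n$. The largest guess is always valid, because it is at least $\dmax$ and so its scans select only one point. Procedure \textsc{Query} finds the smallest valid guess $\gamma_i$ for each color $i$ and returns $\A(Q)$, where
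\[
Q=\bigcup_{i=1}^{\ell}R_{i,\gamma_i}\subseteq W_t .
\]

\subsection{Analysis}\label{sec:analysis}

Both lemmas concern a single list, of color $i$ and guess $\gamma$. The first says that the list either shows that the guess is too small or covers its color.

\begin{lemma}\label{lem:cover}
After the update at time $t$:
\begin{itemize}
\item[\rm(a)] if $\gamma$ is not valid, then $\OPT_{W_t}>\gamma$;
\item[\rm(b)] if $\gamma$ is valid, then $d(x,R)\le\delta\gamma$ for every $x\in W_t$ of color $i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The scan that last set $\tau$ found $k+1$ points at pairwise distance more than $2\gamma$. They arrived at times at least $\tau>t-n$, so they lie in $W_t$. Two of them have the same nearest center in an optimal solution, which gives $2\gamma<2\,\OPT_{W_t}$.

(b) A point deleted in line~\ref{ln:back} or line~\ref{ln:forward} is \emph{replaced} by a newer point of its block, namely the revisited point or the arriving point. Start from $x$, which entered $R$ on arrival, and follow replacements until reaching a point $y$ that has not been replaced. As $y$ is no older than $x$, it arrived after time $t-n\ge\tau$. So $y$ has not expired. Nor was it deleted in line~\ref{ln:cut}: that line keeps exactly the points that arrived after the timestamp it sets, and in particular the timestamp never decreases. Thus $y\in R$.

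A point that replaces another by the backward rule is never replaced itself, because its block is complete and the newer points of its block have already been revisited. Hence the chain from $x$ to $y$ consists of forward replacements followed by at most one backward replacement. The forward ones preserve the attractor, so by (A) they end within distance $2\rho$ of $x$. The backward one adds at most $\rho$. Therefore $d(x,y)\le3\rho=\delta\gamma$.
\end{proof}

The second lemma bounds the length of the list. The idea is that the attractors of a block are separated, and by the time one of them can expire, the stored points of the block are separated too.

\begin{lemma}\label{lem:size}
Throughout time step $t$ we have $|R|\le3k(26/\delta)^{D_{W_t}}+2$.
\end{lemma}

\begin{proof}
Fix any moment of step $t$, and set aside $p_{t-n}$ and $p_t$. The other points of $R$ lie in $W_t$. By (B1), it suffices to show that those in any one block form a set $P$ of size at most $k(26/\delta)^{D_{W_t}}$.

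There is a map $f:P\to W_t$ with $d(x,f(x))\le\rho$ for all $x$, and $d(f(x),f(y))>\rho$ for all $x\ne y$. If no point of the block has expired by time $t$, take $f(x)=a(x)$ and use (A). Otherwise take $f(x)=x$. In this case the whole block has been revisited, by (B2), so if two points of $P$ were within distance $\rho$, the newer would have deleted the older.

Every $x\in P$ survived the latest completed scan. It is therefore within distance $2\gamma$ of one of the first $k$ points selected by that scan, and of one that is no older than $x$ and hence lies in $W_t$. So $f(P)$ is covered by at most $k$ balls of $W_t$ of radius $2\gamma+\rho$. Let $j$ be the least integer with $(2\gamma+\rho)/2^j\le\rho/2$. Then
\[
2^j<4(2\gamma+\rho)/\rho=24/\delta+4\le26/\delta .
\]
Halving the radius $j$ times covers $f(P)$ by at most $k\,2^{jD_{W_t}}$ balls of radius at most $\rho/2$. Each of them contains $f(x)$ for at most one $x\in P$.
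\end{proof}

The budgets $k_i$ enter only in the next proof.

\begin{theorem}\label{thm:approx}
At every time $t$, \textsc{Query} returns a solution to fair center for $W_t$ of radius at most $(\alpha+\epsilon)\OPT_{W_t}$.
\end{theorem}

\begin{proof}
Let $\eta=\delta(1+\beta)\OPT_{W_t}$. By Lemma~\ref{lem:cover}(b), each $x\in W_t$ of color $i$ has a point $\pi(x)\in Q$ of the same color with $d(x,\pi(x))\le\delta\gamma_i$. If $\gamma_i$ is the smallest element of $\Gamma$, this distance is less than $\dmin$, so it is zero. Otherwise the guess $\gamma_i/(1+\beta)$ is not valid, and Lemma~\ref{lem:cover}(a) gives $\delta\gamma_i<\eta$. In both cases $d(x,\pi(x))\le\eta$.

Let $C^*$ be an optimal solution for $W_t$. The set $\pi(C^*)$ has no more points of any color than $C^*$ has. It is thus a solution for $Q$, and its radius is at most $\OPT_{W_t}+\eta$. So $\A(Q)$ has radius at most $\alpha(\OPT_{W_t}+\eta)$ on $Q$. Every point of $W_t$ is within distance $\eta$ of $Q$, so the radius of $\A(Q)$ on $W_t$ is at most
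\[
\alpha\,\OPT_{W_t}+(1+\alpha)\eta=(\alpha+\epsilon)\OPT_{W_t}.\qedhere
\]
\end{proof}

Taking for $\A$ the sequential $3$-approximation of \cite{JNN} gives the following.

\begin{corollary}
For every $\epsilon\in(0,1)$, the algorithm can return a $(3+\epsilon)$-approximate solution to fair center for the current window at any time.
\end{corollary}

The resource bounds are read off from Lemma~\ref{lem:size}. Recall that $c=26(1+\beta)(1+\alpha)$ and $G=1+\log\Delta/\log(1+\beta)$.

\begin{theorem}\label{thm:space}
At every time $t$, the algorithm stores $O\bigl(\ell kG(c/\epsilon)^{D_{W_t}}\bigr)$ points and timestamps.
\end{theorem}

\begin{proof}
There are $\ell|\Gamma|$ lists. Each has $O(k(c/\epsilon)^{D_{W_t}})$ entries by Lemma~\ref{lem:size}, and an entry consists of two points and an arrival time.
\end{proof}

\begin{theorem}\label{thm:time}
The update at time $t$ takes $O\bigl(k^2G(c/\epsilon)^{D_{W_t}}\bigr)$ time in the worst case. A query takes $O(\ell G+T_\A(m))$ time, where $m=O\bigl(\ell k(c/\epsilon)^{D_{W_t}}\bigr)$ and $T_\A(m)\ge m$ bounds the running time of $\A$ on at most $m$ points.
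\end{theorem}

\begin{proof}
Let $L$ be the bound of Lemma~\ref{lem:size}. Apart from the scan, \textsc{Update} spends $O(L)$ time on each of the $\ell|\Gamma|$ lists. The scan takes $O(kL)$ time and is run only on the $|\Gamma|$ lists of the color of $p_t$. Since $\ell\le k$, the total is $O(kL|\Gamma|)$. A query reads $\ell|\Gamma|$ timestamps and passes at most $\ell L$ points to $\A$.
\end{proof}

This completes the proof. The following remark, which is not used above, explains the role of the backward rule.

\begin{remark}\label{rem:gap}
If a bound in terms of the doubling dimension of the whole stream is enough, one can treat the stream as a single block and drop the backward rule. The same proofs then apply, with $f(x)=a(x)$ and balls of the stream in Lemma~\ref{lem:size}.

The dimension of the current window needs more care. The proof of \cite[Theorem~2]{CPPV} counts the representatives of expired attractors by applying a bound that depends on $D_{W_t}$ at times before $t$, when the dimension may have been larger. The following stream shows that the algorithm of that paper can exceed the stated space bound. Its approximation guarantee is not affected.

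Take $\ell=2$, $k_1=k_2=1$ and $n=2m$. Let $s<1/2$ be the distance within which that algorithm's $c$-attractors attract points for the guess $\gamma=1$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb{R}^{m+1}$. The stream consists of $e_0$ and $a_j=0.9\,s\,e_j$ for $1\le j\le m$, all of color $1$, followed by $q_j=\frac{js}{10n}e_0$ for $1\le j\le n$, all of color $2$. Then $1\in\Gamma$, and since all distances are below $2$, the clean-up procedure removes nothing for this guess.

Each $a_j$ becomes a $c$-attractor, and each $q_j$ is within distance $s$ of all of $a_1,\dots,a_m$. That algorithm sends a point to an attractor with the fewest representatives of its color, so $q_1,\dots,q_m$ go to different attractors. Each of these representatives is afterwards either kept or exchanged for a later $q_j$. After $q_n$ arrives, at least $n/2$ points are therefore stored. But the window is now $\{q_1,\dots,q_n\}$, which lies on a line and has doubling dimension at most $2$. For fixed $\epsilon$, $\alpha$ and $\beta$ we have $\Delta=O(n)$, so the stated bound is $O(\log n)$.
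\end{remark}

\section{Conclusions}\label{sec:concl}

An $(\alpha+\epsilon)$-approximation for fair center in sliding windows needs only a fine cover of each color, and one list per color and guess maintains such a cover. A covering lemma and a packing lemma then give the accuracy, space and time bounds of the main result of \cite{CPPV}, in terms of the doubling dimension of the current window. We have not revisited the separate dimension-free, constant-factor variant of that paper, and we have not compared the two algorithms experimentally. Our argument uses the fact that points of one color are interchangeable. It would be interesting to find an equally short one for general matroid constraints.

\end{document}
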